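# Trained Transformer Classifiers Can Get Worse with More Pre-Training Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear transformer pre-trained on random Gaussian mixture tasks classifies a query by comparing it with the signed mean of the prompt through a learned matrix $W$. Frei and Vardi showed that in dimension $d$, about $d$ tasks suffice for the max-margin $W$ to generalize and to overfit benignly in-context. We ask what further tasks do. One might expect them to teach the transformer to whiten the noise. We show that they can teach it the opposite. Suppose the noise has small effective rank, and let $s$ be the pre-training signal-to-noise ratio in the noisiest directions. As the number of tasks passes $d^2$, the relative weight of these directions moves from $1$ to $2s/(1+s)$, and it stays there for subexponentially many tasks. For $s>1$ the transformer therefore amplifies the noise. It can then need almost four times as many in-context examples, and it can memorize flipped labels that it previously corrected. For isotropic noise we find the exact learning curve, which nearly stalls after $dR$ tasks, where $R$ is the norm of the cluster means.

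## 1 Introduction

A pre-trained transformer can solve a new classification problem from a few labeled examples in its prompt. The algorithm it applies to the prompt is learned from the pre-training tasks, so it is natural to ask how this algorithm depends on their number $B$.

Frei and Vardi [FV25] introduced a model in which this can be studied precisely. Each task is a mixture of two Gaussians with covariance $\Lambda$ and means $\pm\mu$, where $\mu$ is uniform on the sphere of radius $R$ in $\mathbb R^d$. Given a prompt and a query $x$, the transformer outputs $\hat\mu^\top Wx$, where $\hat\mu$ is the signed mean of the prompt. Gradient descent selects the max-margin matrix $W_{\rm MM}$. They proved that $W_{\rm MM}$ generalizes to tasks much harder than those seen in pre-training, and that it can do so while memorizing flipped labels in the prompt.

Their guarantees stop improving at $B=d$, although $W$ has $d^2$ entries. In regression, and in classification with the population loss, training is known to produce a preconditioner close to the inverse covariance [ZFB24, SZYS25]. It is tempting to conclude that further tasks gradually teach $W_{\rm MM}$ to discount the noisy directions. In this work we ask whether they do, and whether they help at all.

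Our first result is that they can hurt. Normalize $\|\Lambda\|_2=1$, put $s=R^2/d$, and suppose $\operatorname{tr}\Lambda=o(\log d)$, which holds for any summable power-law spectrum. The weight that $W_{\rm MM}$ gives the noisiest direction, relative to an average direction, has the following limits.

| Number of tasks | Relative weight |
|---|---|
| $d^{1+\epsilon}\le B\le d^{2-\epsilon}$ | $1$ |
| $d^{2+\epsilon}\le B\le e^{o(d)}$ | $2s/(1+s)$ |

For $s>1$ the additional tasks can raise the test error and can switch on in-context overfitting. All of this occurs under the assumptions of [FV25], with clean labels in pre-training and polynomially many tasks.

Our second result concerns $\Lambda=I$, where no direction is noisier than another. Up to a logarithmic factor, at most $dR$ tasks influence $W_{\rm MM}$. The excess test error falls like $d/B$ until $B\approx dR$, and afterwards only like $1/\sqrt{\log(B/(dR))}$. We determine the whole curve, including its constants.

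## 2 Related Work

**In-context classification.** The closest work is [FV25]. Magen and Vardi [MV25] improved its task complexity and allowed means in a shared subspace, and Yoon and Yun [YY26] treated several classes. These analyses control a trace and the Frobenius norm of $W_{\rm MM}$. To first order those two quantities agree in the two rows of the table, so they cannot detect the effect we study. Shen et al. [SZYS25] analyzed the population loss for a related task distribution and found that the trained model approximates linear discriminant analysis.

**When more data hurts.** Non-monotone learning curves are known for empirical risk minimizers [LVM19], notably near an interpolation threshold [Nak19]. Such peaks appear at order $d^2$ prompts in in-context regression [LLZ+25] and in-context logistic regression [RLL+26]. In our setting the pre-training data are separable on both sides of $B=d^2$, and the deterioration persists far beyond that point.

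**Support vectors.** In high dimension every sample can be a support vector [HMX21, WT22]. Our second theorem follows the solution far past that regime, and uses the leave-one-out view of support vectors found in [HMX21]. Lemma 7 is a restricted isometry bound of the kind proved in [ALPT11, FJ19]. We include a short proof based on the reduction to indicator vectors of [BDF+11]. We also use the convex hull view of margins [BB00], and the idea of splitting an interpolator into a simple part and a small memorizing part [BMR21].

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, and $t_+=\max(t,0)$. Limits are taken as $d\to\infty$, and parameters may depend on $d$ unless they are called fixed. "W.h.p." means with probability tending to one, and $o(1)$ refers to convergence in probability for random quantities. The constants $c,C>0$ may depend on fixed parameters and may change between lines. The standard normal density is $\varphi$ and its distribution function is $\Phi=\Phi_0$. For $j\ge1$ we put $\Phi_j(t)=\mathbb E(t-g)_+^j$ with $g\sim\mathsf N(0,1)$.

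### 3.2 Setting

We use the model of [FV25]. For each task $\tau\in[B]$ and each $i\le N+1$, draw independently
$$\mu_\tau\sim\mathsf{Unif}(R\,\mathbb S^{d-1}),\qquad y_{\tau,i}\sim\mathsf{Unif}\{\pm1\},\qquad z_{\tau,i}\sim\mathsf N(0,\Lambda),$$
and set $x_{\tau,i}=y_{\tau,i}\mu_\tau+z_{\tau,i}$. The prompt length $N\ge1$ is arbitrary throughout. After rescaling the data we may assume $\|\Lambda\|_2=1$. We write
$$s=R^2/d,\qquad r=\operatorname{tr}\Lambda,\qquad P=\text{the projection onto the top eigenspace of }\Lambda .$$

On a prompt $(x_i,y_i)_{i\le n}$ and a query $x$, the convex linear attention model outputs $\hat y(x)=\hat\mu^\top Wx$, where $\hat\mu=\frac1n\sum_i y_ix_i$. Its margin on task $\tau$ is $\langle W,X_\tau\rangle$, where $X_\tau=a_\tau b_\tau^\top$ and
$$a_\tau=\tfrac1N\textstyle\sum_{i\le N}y_{\tau,i}x_{\tau,i}=\mu_\tau+\zeta_\tau,\qquad b_\tau=y_{\tau,N+1}x_{\tau,N+1}=\mu_\tau+z_\tau .$$
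Here $\mu_\tau$, $\zeta_\tau\sim\mathsf N(0,\Lambda/N)$ and $z_\tau\sim\mathsf N(0,\Lambda)$ are independent. We study
$$W_{\rm MM}=\operatorname{argmin}\{\|W\|_F:\ \langle W,X_\tau\rangle\ge1\text{ for all }\tau\in[B]\}.$$
When the constraints are feasible, gradient descent on the logistic loss with a small enough step size converges in direction to $W_{\rm MM}$ [SHN+18]. In each result below, it is part of the claim that w.h.p. $W_{\rm MM}$ exists and has positive trace. Since scale does not affect predicted labels, we work with
$$\overline W=\frac{d}{\operatorname{tr}W_{\rm MM}}\,W_{\rm MM}=I+V,\qquad \operatorname{tr}V=0 .$$

A test task has a mean $\mu\sim\mathsf{Unif}(\tilde R\,\mathbb S^{d-1})$, the same covariance $\Lambda$, and $M$ in-context examples. Its clean labels are $\tilde y_i$, and the observed labels $y_i$ are obtained by flipping each independently with probability $p<1/2$. We write
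$$\operatorname{err}(W)=\mathbb P\big(\tilde y_{M+1}\,\hat y(x_{M+1})\le0\big),$$
where the probability is over the test task. The error against the noisy label is $p+(1-2p)\operatorname{err}(W)$.

## 4 Main Results

### 4.1 Noise amplification

**Theorem 1.** *Fix $s>0$ and $\epsilon>0$, and let $\omega=2s/(1+s)$.*

*(a) If $d^{1+\epsilon}\le B\le d^{2-\epsilon}$ and $r=d^{o(1)}$, then $\|V\|_F^2=o(d)$ and $\|\Lambda^{1/2}V\Lambda^{1/2}\|_F=o(1)$. In particular,*
$$\|P\overline WP-P\|_2=o(1).$$

*(b) If $d^{2+\epsilon}\le B\le e^{o(d)}$ and $r=o(\log B)$, then $\|V\|_F^2\le C\log B$ w.h.p., and*
$$\|P\overline WP-\omega P\|_2=o(1).$$

We call these regimes (a) and (b). Three points deserve comment.

- The limit $\omega$ does not depend on $N$, on $B$, or on the rest of the spectrum. Longer pre-training prompts do not remove the effect.
- The direction of the effect changes at $R^2=d\|\Lambda\|_2$. Harder pre-training tasks teach the transformer to discount the noisiest directions, and easier ones teach it to amplify them.
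- For polynomial $B$, assumptions (A1)–(A3) of [FV25] hold in both regimes once $d$ is large.

### 4.2 Generalization and benign overfitting

For a square matrix $A$, let $F_A(\kappa)=\mathbb P(g^\top Ag'\ge\kappa)$, where $g,g'$ are independent standard Gaussian vectors. In particular $F_1$ is the tail of a product of two standard normals.

**Corollary 2.** *Let $r=O(1)$ and $p=0$, fix $M$ and $\tilde R>0$, and put $\kappa=\sqrt M\tilde R^2$. Then*
$$\operatorname{err}(W_{\rm MM})=F_\Lambda(\kappa)+o(1)\ \text{ in regime (a)},\qquad \operatorname{err}(W_{\rm MM})\ge F_1(\kappa/\omega)-o(1)\ \text{ in regime (b)}.$$
*If $\Lambda=\operatorname{diag}(1,\frac1d,\dots,\frac1d)$, the two errors converge to $F_1(\kappa)$ and $F_1(\kappa/\omega)$.*

In the last example, the additional tasks have the same effect as dividing the test prompt length by $\omega^2$, which tends to $4$ as $s$ grows. For $R=5\sqrt d$, the value used in the experiments of [FV25], we have $\omega^2\approx3.7$. At $\kappa=3$ the limiting error rises from about 1% to about 5%.

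The harm is not special to this covariance. A Chernoff bound gives $F_\Lambda(\kappa)\le(1-t^2)^{-r/2}e^{-t\kappa}$ for $0<t<1$, while $F_1(\kappa)\ge\Phi(-\sqrt\kappa)^2$. Hence for every $s>1$, every $\Lambda$ of bounded effective rank and all large $\kappa$, the error increases from roughly $e^{-\kappa}$ to at least roughly $e^{-\kappa/\omega}$.

The number of tasks can also decide whether the transformer overfits its prompt.

**Corollary 3.** *Let $\Lambda=P+(I-P)/d$, where $P$ has rank $k=o(\log d)$. Fix $p\in(0,1/2)$ and $\chi>0$. Suppose $M\to\infty$, $M^2=o(k)$ and $(1-2p)M\tilde R^2=\chi k$. Let $\omega_B=1$ in regime (a) and $\omega_B=\omega$ in regime (b). In both regimes $\operatorname{err}(W_{\rm MM})=o(1)$, and w.h.p. the following hold.*

- *If $\chi<\omega_B$, every label is memorized: $\operatorname{sign}\hat y(x_j)=y_j$ for all $j\le M$.*
- *If $\chi>\omega_B$, every flipped label is corrected: $\operatorname{sign}\hat y(x_j)=\tilde y_j$ for all $j\le M$.*

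Take $1<\chi<\omega$. A transformer pre-trained on $d^{3/2}$ tasks corrects all the wrong labels in its prompt. One pre-trained on $d^3$ tasks from the same distribution repeats all of them, and so overfits benignly in-context. For $\omega<\chi<1$ the change goes the other way.

### 4.3 Isotropic noise

Call $\tau$ a *support task* if $\langle W_{\rm MM},X_\tau\rangle=1$. For general $\Lambda$, define
$$\sigma^2=sr\Big(1+\frac1N\Big)+\frac{\operatorname{tr}\Lambda^2}N,\qquad D=\Big(R^2+\frac rN\Big)(R^2+r),\qquad B_*=\frac{Dd}{\sigma R^2}.$$
If $\Lambda=I$ and $R\ge\sqrt d$, then $\sigma\asymp R$ and $B_*\asymp dR$.

**Theorem 4.** *Fix $\epsilon>0$. Let $\Lambda=I$, $\sqrt d\le R\le d^{1-\epsilon}$ and $d\le B\le\exp(d^{o(1)})$. Let $u_*$ solve $B\,\Phi_1(u_*)=B_*$.*

1. *There are $(1+o(1))B\,\Phi(u_*)$ support tasks. Training on just the $(1+o(1))B\,\Phi(u_*)$ tasks with the smallest $\langle a_\tau,b_\tau\rangle$ returns exactly $W_{\rm MM}$ w.h.p.*
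2. *The quantity $\vartheta=\|V\|_F^2/d$ satisfies*
$$\vartheta=(1+o(1))\,\frac{\sigma}{R^2}\cdot\frac{\Phi_2(u_*)}{\Phi_1(u_*)}.$$
3. *If $p=0$ and $\tilde R^2/\sqrt{\tilde R^2+d/M}\to\kappa\in(0,\infty)$, then*
$$\operatorname{err}(W_{\rm MM})-\operatorname{err}(I)=\big(\tfrac12\kappa\varphi(\kappa)+o(1)\big)\,\vartheta .$$

In part 3, $\operatorname{err}(I)$ is the Bayes error, because the posterior weight of a label $y$ is an increasing function of $\|M\hat\mu+yx\|$. The formulas simplify at the two ends of the curve.

| | Support tasks | $\vartheta$ |
|---|---|---|
| $B\ll B_*$ | $B$ | $Dd/(R^4B)\asymp d/B$ |
| $B\gg B_*$ | $B_*\sqrt{2\log(B/B_*)}$ | $\sigma R^{-2}\sqrt{2/\log(B/B_*)}$ |

For $R\asymp\sqrt d$, passing from $d^2$ to $d^{100}$ tasks therefore lowers the excess error by only a constant factor.

Both theorems describe a cost of training to convergence. The first gradient step from zero is proportional to $\sum_\tau X_\tau$. It has $\vartheta=O(d/B)$ in probability, and it does not amplify the noise (Appendix C.1).

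## 5 Proof Sketch

We explain Theorem 1(b) for $\Lambda=e_1e_1^\top$ and $N=\infty$. The matrix $\operatorname{diag}(w,1,\dots,1)$ has margin
$$R^2-\mu_1^2+w\,\mu_1(\mu_1+z_1),$$
where subscripts now denote coordinates, $\mu_1$ is approximately $\mathsf N(0,s)$, and $z_1\sim\mathsf N(0,1)$. Tasks that occur with frequency at least $e^{-\ell}$ fill the ellipse $\mu_1^2/(2s)+z_1^2/2\le\ell$.

For $w=1$, the hardest task in the ellipse has $\mu_1=-\sqrt s\,z_1$. If $s>1$, the product $\mu_1(\mu_1+z_1)$ is positive there. The noisy coordinate thus votes for the correct label on the hardest task, and raising its weight raises the minimum margin. At test time $\mu_1$ is negligible, and the extra weight adds only noise.

To locate the optimum, consider the boundary point where the noise cancels the signal, so that $z_1=-\mu_1$. There the margin is $R^2-\omega\ell$ for every $w$. The identity
$$\mu_1^2-\omega\mu_1(\mu_1+z_1)=\omega\Big(\frac{\mu_1^2}{2s}+\frac{z_1^2}2\Big)-\frac\omega2(\mu_1+z_1)^2$$
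shows that for $w=\omega$ no point of the ellipse is worse. For any other $w$, a nearby point is worse. Changing $w$ by a constant affects the minimum margin at order $\ell$, whereas the change in Frobenius norm costs only $O(1)$.

The remaining entries of $W$ determine $\ell$. They can memorize almost $d^2$ of the hardest tasks at negligible cost, but their contribution averages out over any larger group of similar tasks. This gives $\ell=\log(B/d^2)$.

For Theorems 1(a) and 4, we show that the traceless parts of the $X_\tau$ are almost orthogonal on approximately sparse vectors. The KKT multipliers are then nearly proportional to $(u-\xi_\tau)_+$, where $\xi_\tau$ is the standardized value of $\langle a_\tau,b_\tau\rangle$ and $u$ is chosen so that these numbers sum to $B_*$. If $B\ll B_*$, all tasks get almost equal weight. If $B\gg B_*$, only the hardest get any.

## 6 Conclusion

We showed that the algorithm learned by a max-margin linear transformer keeps changing long after it first generalizes, and that the change can be for the worse. With noise of small effective rank, the noisiest directions acquire weight $2s/(1+s)$. With isotropic noise, progress nearly stops after $dR$ tasks.

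The results have limits. They concern the infinite-time limit of gradient descent, and the harm is measured on test tasks harder than the pre-training tasks. The proof of Theorem 1(b) uses that the cluster means have a fixed norm. It also needs $\log(B/d^2)$ to be large, so convergence may be slow. It would be interesting to find the weights of the lower eigenspaces, to treat $r\asymp\log B$, and to learn whether softmax attention amplifies noise as well.

## A Properties of the pre-training tasks

In all the appendices $s$ is bounded below, $B\ge d$ and $L=\log(Bd)$. Thus $\sigma^2\asymp sr$, $D\asymp s^2d^2$ and $B_*\asymp d^2\sqrt{s/r}$. Define
$$h_\tau=\langle a_\tau,b_\tau\rangle=R^2+\sigma\xi_\tau,\qquad Y_\tau=X_\tau-\frac{h_\tau}dI,\qquad G_{\tau q}=\frac{\langle Y_\tau,Y_q\rangle}D,\qquad E=G-I .$$

Write $\zeta=\Lambda^{1/2}g/\sqrt N$ and $z=\Lambda^{1/2}g'$ with standard Gaussian $g,g'$. The vector $\Xi=(\mu/\sqrt s,g,g')$ is centered and has identity covariance. By Gaussian and spherical concentration, its 1-Lipschitz functions have sub-Gaussian deviations with an absolute constant. The Hanson–Wright inequality for such vectors [Ada15] gives, for every matrix $Q$ and $t\geq1$,
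$$\mathbb P\big(|\Xi^\top Q\Xi-\operatorname{tr}Q|>C(\sqrt t\,\|Q\|_F+t\|Q\|_2)\big)\le2e^{-t}.\tag{1}$$

**Lemma 5.** *For every deterministic matrix $H$, the variable $\langle H,Y_\tau\rangle$ is centered and has sub-exponential norm at most $Cs\|H\|_F$.*

*Proof.* It equals $a_\tau^\top H_0b_\tau$, where $H_0$ is the traceless part of $H$. This is a quadratic form in $\Xi$ with mean $s\operatorname{tr}H_0=0$ and Frobenius norm at most $Cs\|H\|_F$. Apply (1). ∎

**Lemma 6.** *If $L=d^{o(1)}$, then w.h.p. for all $\tau$ we have $|\xi_\tau|\le CL$, and each of*
$$\frac{h_\tau}{R^2},\qquad\frac{\|a_\tau\|^2}{R^2+r/N},\qquad\frac{\|b_\tau\|^2}{R^2+r},\qquad G_{\tau\tau}$$
*is $1+O(L/\sqrt d)$.*

*Proof.* After subtracting the constant $\|\mu_\tau\|^2=R^2$, the three numerators are quadratic forms of Frobenius norm at most $C\sqrt{sr}\le CR^2/\sqrt d$. The denominators are their means before subtraction. Apply (1) with $t=L$ and a union bound. Finally, $\|Y_\tau\|_F^2=\|a_\tau\|^2\|b_\tau\|^2-h_\tau^2/d$. ∎

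**Lemma 7.** *Let $L=d^{o(1)}$, and let $m$ be an integer with $d/2\le m\le d^{2-c}$. Put $\|x\|_{(m)}=\|x\|_2+\|x\|_1/\sqrt m$ and $\delta=CL^2\sqrt m/d$. Then w.h.p.*
$$|x^\top Ey|\le\delta\,\|x\|_{(m)}\|y\|_{(m)}\qquad\text{for all }x,y\in\mathbb R^B .$$

*Proof.* Let $Z_S=D^{-1/2}\sum_{\tau\in S}Y_\tau$ and $K_0=\max_{1\le|S|\le m}\|Z_S\|_F/\sqrt{|S|}$. Take disjoint nonempty sets $S,T$ with $|T|\le|S|=j\le m$, and condition on the tasks in $T$. By Lemma 5 and Bernstein's inequality,
$$|\langle Z_S,Z_T\rangle|\le CjL\|Z_T\|_F/d$$
except with probability $2e^{-3jL}$. There are at most $e^{2jL}$ such pairs. So w.h.p. the bound holds for all of them and all $j$.

For arbitrary $S,T$ of size at most $m$, the off-diagonal part of $\mathbf 1_S^\top E\mathbf 1_T$ equals $4\,\mathbb E_J\langle Z_{S\cap J},Z_{T\setminus J}\rangle$, where $J$ is a uniformly random subset of $[B]$. The diagonal part is at most $CL|S\cap T|/\sqrt d$ in absolute value, by Lemma 6. Therefore
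$$|\mathbf 1_S^\top E\mathbf 1_T|\le CL(1+K_0)\frac{\sqrt m}d\sqrt{|S||T|}.$$
Taking $S=T$ gives $K_0^2\le1+o(1)(1+K_0)$, so $K_0\le2$.

A nonnegative $m$-sparse vector with sorted entries $x_1\ge\dots\ge x_m\ge x_{m+1}=0$ equals $\sum_j(x_j-x_{j+1})\mathbf 1_{S_j}$ with $|S_j|=j$. By Cauchy–Schwarz,
$$\sum_j(x_j-x_{j+1})\sqrt j\le\sum_j\frac{x_j}{\sqrt j}\le C\sqrt L\,\|x\|_2 .$$
Splitting into positive and negative parts gives $|x^\top Ey|\le\delta\|x\|_2\|y\|_2$ for all $m$-sparse $x,y$. Finally, cut a general $x$ into blocks of $m$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|x\|_{(m)}$. ∎

## B Analysis of the max-margin solution

**Lemma 8.** *On the event of Lemma 6, the max-margin problem for any nonempty set of tasks $\mathcal I\subset[B]$ has a solution $W=w(I+V)$ with $w>0$. There are $u\in\mathbb R$ and a vector $v\ge0$ supported on $\mathcal I$ such that*
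$$V=\frac\sigma D\sum_\tau v_\tau Y_\tau,\qquad v_\tau=\big(u-\xi_\tau-(Ev)_\tau\big)_+\ \ (\tau\in\mathcal I),\qquad\|v\|_1=B_*\big(1+O(L/\sqrt d)\big).\tag{2}$$
*Moreover, for every $\tau\in[B]$,*
$$\langle W,X_\tau\rangle-1=w\sigma\big(\xi_\tau+\langle V,Y_\tau\rangle/\sigma-u\big).\tag{3}$$

*Proof.* All $h_\tau$ are positive, so a multiple of $I$ is feasible. The KKT conditions give $W=\sum_{\tau\in\mathcal I}\lambda_\tau X_\tau$ with $\lambda_\tau\ge0$, where $\lambda_\tau=0$ for slack constraints. Set
$$w=\frac1d\sum_\tau\lambda_\tau h_\tau>0,\qquad v=\frac{D\lambda}{w\sigma},\qquad u=\frac{1/w-R^2}\sigma .$$
Substitution gives (3), the formula for $V$, and $\sum_\tau v_\tau h_\tau=B_*R^2$. The last identity and Lemma 6 give the estimate of $\|v\|_1$. Since $\langle V,Y_\tau\rangle/\sigma=v_\tau+(Ev)_\tau$, feasibility and complementary slackness give the formula for $v_\tau$. ∎

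## C Proof of Theorem 1

### C.1 Fewer than $d^2$ tasks

Lemma 7 with $m=B$ gives $\|E\|_2\le4\delta\le d^{-c}$. Apply Lemma 8 with $\mathcal I=[B]$, and let $\bar v=\|v\|_1/B\ge d^{\epsilon-o(1)}$. The map $t\mapsto t_+$ is 1-Lipschitz, so (2) implies
$$\|v-\bar v\mathbf 1\|_2\le\|v-u_+\mathbf 1\|_2\le CL\sqrt B+4\delta\big(\bar v\sqrt B+\|v-\bar v\mathbf 1\|_2\big).$$
Hence $\|v/\bar v-\mathbf 1\|_2\le d^{-c}\sqrt B$. Since $\sigma B_*/D=1/s$,
$$V=\frac{1+o(1)}{sB}\sum_\tau\frac{v_\tau}{\bar v}Y_\tau .$$
As $\|G\|_2\le2$, we get $\|V\|_F^2\le Cd^2/B=o(d)$.

Let $\tilde Y_\tau=\Lambda^{1/2}Y_\tau\Lambda^{1/2}$. These matrices are independent and centered. Lemma 5, applied entrywise in an eigenbasis of $\Lambda$, gives $\mathbb E\|\tilde Y_\tau\|_F^2\le Cr^2$. By Cauchy–Schwarz,
$$\|\Lambda^{1/2}V\Lambda^{1/2}\|_F\le C\Big\|\frac1B\sum_\tau\tilde Y_\tau\Big\|_F+Cd^{-c}\Big(\frac1B\sum_\tau\|\tilde Y_\tau\|_F^2\Big)^{1/2}.$$
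The right side has expectation at most $Cr(B^{-1/2}+d^{-c})=o(1)$. This proves (a).

The first gradient step has $V=d\sum_\tau Y_\tau/\sum_\tau h_\tau$. The same second moments show that it satisfies $\|V\|_F^2=O(d^2/B)$ and $\|\Lambda^{1/2}V\Lambda^{1/2}\|_F=O(r/\sqrt B)$ in probability, for every $B$.

### C.2 More than $d^2$ tasks: a lower bound on the margin

Let $\ell=\log(B/d^2)$. In regime (b) we have $\ell\asymp L$, $r=o(\ell)$ and $\ell=o(d)$. Fix a small $\eta>0$. Below, $c$ may depend on $\eta$, but $C$ does not.

**Lemma 9.** *W.h.p. $W_{\rm MM}$ exists, and $\widetilde W=\sqrt d\,W_{\rm MM}/\|W_{\rm MM}\|_F$ satisfies*
$$\min_\tau\langle\widetilde W,X_\tau\rangle\ge R^2-(1+2\eta)\omega\ell .$$

*Proof.* Let $\rho=\sqrt{r/\ell}=o(1)$, and let $\Pi$ project onto the eigenspaces of $\Lambda$ with eigenvalue above $\rho$. Its rank $n$ is at most $r/\rho=o(\ell)$. Put $\Pi^\perp=I-\Pi$ and $W_0=I+(\omega-1)\Pi$. Dropping the task index,
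$$R^2-\langle W_0,X\rangle=\big[\|\Pi\mu\|^2-\omega\langle\Pi a,\Pi b\rangle\big]-\big[\mu^\top\Pi^\perp(\zeta+z)+\zeta^\top\Pi^\perp z\big].$$
The second bracket is a centered quadratic form with Frobenius norm at most $C\sqrt r$ and spectral norm at most $C\sqrt\rho$. By (1), w.h.p. it is $O(\sqrt{rL}+\sqrt\rho L)=o(\ell)$ for all tasks.

For the first bracket, we use $1-\omega/2=\omega/(2s)$ to obtain
$$\|\Pi\mu\|^2-\omega\langle\Pi a,\Pi b\rangle=\omega J-\frac\omega2\|\Pi(\mu+\zeta+z)\|^2\le\omega J,$$
where $J=\frac12\big(\|\Pi\mu\|^2/s+\|\Pi\zeta\|^2+\|\Pi z\|^2\big)$.

We claim that $\mathbb Ee^{tJ}\le(1-t)^{-3n/2}$ for $0<t<1$. The two Gaussian terms each contribute at most $(1-t)^{-n/2}$. For the first term, write $\mu=Rg/\|g\|$. Then $\|\Pi\mu\|^2/s=\mathbb E[\|\Pi g\|^2\mid\mu]$, and Jensen's inequality gives the same factor. By Chernoff's bound, $\max_\tau J_\tau\le CL$ w.h.p., and the set $T=\{\tau:J_\tau>(1+\eta)\ell\}$ satisfies
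$$\mathbb E|T|\le Be^{-(1+\eta/2)\ell}=d^2e^{-\eta\ell/2}$$
for large $d$.

We now correct the margins on $T$ by adding a matrix $U$. If $\ell\ge\log^2d$, then $T$ is empty w.h.p. and we take $U=0$. Otherwise $L=d^{o(1)}$, and $|T|\le d^{2-c}$ w.h.p. because $\ell\ge\epsilon\log d$. Let $U$ be the minimum-norm solution of
$$\langle U,Y_\tau\rangle=\omega J_\tau\qquad(\tau\in T),$$
or zero if there is none. By Lemma 7, w.h.p. the restriction of $G$ to $T$ has all eigenvalues at least $1/2$. So a solution exists, and
$$\|U\|_F^2\le CL^2|T|/D\le d^{-c+o(1)}.$$
It lies in the span of the $Y_\tau$, so $\operatorname{tr}U=0$ and $\langle U,X_\tau\rangle=\langle U,Y_\tau\rangle$.

Let $U^{(\tau)}$ be constructed in the same way from the tasks other than $\tau$. It is independent of $Y_\tau$, so by Lemma 5, w.h.p. $|\langle U^{(\tau)},Y_\tau\rangle|\le CL\|U^{(\tau)}\|_F$ for all $\tau$. For $\tau\notin T$ we have $U^{(\tau)}=U$, and hence $\langle U,X_\tau\rangle=o(1)$ uniformly.

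Thus $W_0+U$ has margin at least $R^2-(1+\eta)\omega\ell-o(\ell)>0$ on every task. Its squared norm is
$$d+2(\omega-1)n+\|(\omega-1)\Pi+U\|_F^2=d+o(\ell).$$
Rescaling it to norm $\sqrt d$ changes the margin bound by $o(\ell)$. The lemma follows because $\widetilde W$ has the largest minimum margin among matrices of that norm. ∎

### C.3 Averages over similar tasks

Let $k=\operatorname{rank}P\le r$. For pairs $\theta=(\alpha,\beta)$ of vectors in the range of $P$, define a Euclidean norm by
$$|\theta|^2=\frac{\|\alpha\|^2}{2s}+\frac{\|\beta\|^2}2 .$$
Put $\theta_\tau=(\alpha_\tau,\beta_\tau)=(P\mu_\tau,Pz_\tau)/\sqrt\ell$. Given $\theta_\tau$, the vectors $\zeta_\tau$, $(I-P)z_\tau$ and $(I-P)\mu_\tau$ are independent and centered, and the last is uniform on a sphere. Hence
$$\bar X_\tau:=\mathbb E[X_\tau\mid\theta_\tau]=\ell\,\alpha_\tau(\alpha_\tau+\beta_\tau)^\top+\frac{R^2-\ell\|\alpha_\tau\|^2}{d-k}(I-P).\tag{4}$$
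Let $\mathcal N$ be an $\eta$-net of the ball $\{|\theta|^2\le1-\eta\}$, contained in that ball, of size at most $(3/\eta)^{2k}=e^{o(\ell)}$. For $\theta\in\mathcal N$, let $T_\theta=\{\tau:|\theta_\tau-\theta|\le\eta\}$.

**Lemma 10.** *W.h.p., for every $\theta\in\mathcal N$ the set $T_\theta$ is nonempty, and the average $Z_\theta$ of $X_\tau-\bar X_\tau$ over $T_\theta$ satisfies $\|Z_\theta\|_F\le1$ and $|\operatorname{tr}Z_\theta|\le1$.*

*Proof.* The density of $P\mu_\tau/\sqrt s$ is
$$\frac{\Gamma(d/2)}{(\pi d)^{k/2}\,\Gamma((d-k)/2)}\Big(1-\frac{\|x\|^2}d\Big)^{(d-k-2)/2}.$$
On $\|x\|^2\le8\ell$, its ratio to the standard Gaussian density is $e^{O(\ell^2/d)}=e^{o(\ell)}$. So on $\{|\theta|\le2\}$ the density of $\theta_\tau$ is within a factor $e^{o(\ell)}$ of the Gaussian density proportional to $e^{-\ell|\theta|^2}$.

This Gaussian has second moment $k/\ell=o(1)$, so it gives mass $1-o(1)$ to the centered ball of radius $\eta$. By symmetry of the ball and Jensen's inequality, shifting the ball by $\theta$ multiplies its mass by at least $e^{-\ell|\theta|^2}$. Therefore
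$$\mathbb E|T_\theta|\ge Be^{-(1-\eta)\ell-o(\ell)}=d^2e^{\eta\ell-o(\ell)}.$$
By Chebyshev's inequality and a union bound, w.h.p. $|T_\theta|\ge d^2e^{\eta\ell/2}$ for all $\theta\in\mathcal N$.

Now condition on all the $\theta_\tau$. The matrices $X_\tau-\bar X_\tau$ are independent and centered. We have $(\operatorname{tr}X_\tau)^2\le\|X_\tau\|_F^2=\|a_\tau\|^2\|b_\tau\|^2$, and the conditional mean of the right side is at most $Cd^2$ when $|\theta_\tau|\le2$. So $\|Z_\theta\|_F^2+(\operatorname{tr}Z_\theta)^2$ has conditional mean at most $Ce^{-\eta\ell/2}$. Markov's inequality and a union bound over $\mathcal N$ finish the proof. ∎

### C.4 Combining the bounds

Assume the events of Lemmas 9 and 10. Define
$$A=P\widetilde WP,\qquad\nu=\|\widetilde W-I\|_F,\qquad Q(\alpha,\beta)=\|\alpha\|^2-\alpha^\top A(\alpha+\beta).$$
Since $\|\widetilde W\|_F^2=d$, we have $\operatorname{tr}\widetilde W=d-\nu^2/2$. It follows that
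$$\langle\widetilde W,I-P\rangle\le d-k-\nu^2/2+\sqrt k\,\nu .$$
For $\tau\in T_\theta$, the coefficient of $I-P$ in (4) lies in $[s/2,2s]$. Hence
$$\langle\widetilde W,\bar X_\tau\rangle\le R^2-\ell\,Q(\theta_\tau)-\frac s4\nu^2+2s\sqrt k\,\nu .$$
Also $\langle\widetilde W,Z_\theta\rangle\le1+\nu$. Average the bound of Lemma 9 over $T_\theta$, and use $1+\nu+2s\sqrt k\,\nu\le s\nu^2/8+Ck$. We find that some $\tau\in T_\theta$ satisfies
$$Q(\theta_\tau)+\frac{s\nu^2}{8\ell}\le\omega+5\eta .$$
Every point of the ball $\{|\theta|^2\le1-\eta\}$ is within $2\eta$ of such a $\theta_\tau$, and $Q$ is $C(1+\|A\|_2)$-Lipschitz on $\{|\theta|\le2\}$. Therefore
$$Q(\theta)+\frac{s\nu^2}{8\ell}\le\omega+C\eta(1+\|A\|_2)\qquad\text{whenever }|\theta|^2\le1-\eta.\tag{5}$$

By homogeneity, $Q(\theta)-\omega|\theta|^2\le C\eta(1+\|A\|_2)|\theta|^2$ for every $\theta$. Write $\gamma=\alpha+\beta$. Since $\omega(\frac1{2s}+\frac12)=1$,
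$$Q(\theta)-\omega|\theta|^2=\alpha^\top(\omega P-A)\gamma-\frac\omega2\|\gamma\|^2 .$$
Let $\alpha$ and $\gamma/\sqrt\eta$ be a top pair of unit singular vectors of $\omega P-A$ on the range of $P$. Then $|\theta|\le C$, and we obtain
$$\|A-\omega P\|_2\le C\sqrt\eta\,\big(1+\|A-\omega P\|_2\big).$$
For small $\eta$ this gives $\|A-\omega P\|_2\le C\sqrt\eta$.

Taking $\theta=0$ in (5) now gives $\nu^2\le C\ell$. So $\operatorname{tr}\widetilde W=d-O(\ell)>0$ and $\overline W=(1+o(1))\widetilde W$. As $V$ is the traceless part of $\overline W$, we get $\|V\|_F^2\le2\nu^2\le C\ell$. Since $\eta$ was arbitrary, (b) follows. ∎

## D Proofs of Corollaries 2 and 3

Condition on the pre-training data and put $H=\Lambda^{1/2}\overline W\Lambda^{1/2}$. In both regimes $r+\|V\|_F^2=o(d)$. Let $\mu$ be the test mean and $g$ an independent standard Gaussian vector. Then $\mu^\top\overline W\mu$ has mean $\tilde R^2$. By (1) and a direct calculation,
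$$\operatorname{Var}(\mu^\top\overline W\mu)\le\frac{C\tilde R^4\|V\|_F^2}{d^2},\qquad\mathbb E(\mu^\top\overline W\Lambda^{1/2}g)^2\le\frac{2\tilde R^2(r+\|V\|_F^2)}d.\tag{6}$$
The second bound also holds for $\overline W^\top$. If $\Lambda=P+(I-P)/d$, then in addition
$$\|H-P\overline WP\|_F\le(1+\|V\|_F)/\sqrt d=o(1).\tag{7}$$

*Proof of Corollary 2.* By (6), the test margin is $\tilde R^2+M^{-1/2}g^\top Hg'+o(1)$. For any matrix $A$, the variable $g^\top Ag'$ is a mixture of centered Gaussians, so $F_A$ is $2/\kappa$-Lipschitz on $[\kappa/2,\infty)$. Hence
$$\operatorname{err}(W_{\rm MM})=F_H(\kappa)+o(1),$$
and $H$ may be replaced by any matrix at Frobenius distance $o(1)$. Theorem 1(a) gives the first claim. Theorem 1 and (7) give the last.

For the lower bound, let $e$ be a top unit eigenvector of $\Lambda$. Given $g$, the variable $g^\top Hg'$ is Gaussian with standard deviation $\|H^\top g\|\ge|g^\top He|$. In turn, $g^\top He$ is Gaussian with standard deviation $\|He\|\ge e^\top\overline We=\omega+o(1)$. So $F_H(\kappa)\ge F_1(\kappa/\omega)-o(1)$. ∎

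*Proof of Corollary 3.* We have $\operatorname{tr}H=(1-1/d)\operatorname{tr}(P\overline WP)+1$. By Theorem 1 and (7), $\operatorname{tr}H=(\omega_B+o(1))k$ and $\|H\|_F^2\le Ck$ w.h.p. Write $\tilde y_ix_i=\mu+\Lambda^{1/2}g_i$ and $\varepsilon_i=y_i\tilde y_i$. For $j\le M+1$, the output of $\overline W$ satisfies
$$M\tilde y_j\,\hat y(x_j)=\sum_{i\le M}\varepsilon_i\,(\mu+\Lambda^{1/2}g_i)^\top\overline W(\mu+\Lambda^{1/2}g_j).$$
Given the $\varepsilon_i$, this has mean $\tilde R^2\sum_{i\le M}\varepsilon_i+\varepsilon_j\mathbf 1\{j\le M\}\operatorname{tr}H$. By (6) and $M\tilde R^2\asymp k$, its variance is at most $C(k^2/d+Mk+M\|H\|_F^2)\le CMk$.

Since $M^2=o(k)$, Chebyshev's inequality and a union bound show that all $M+1$ deviations are $o(k)$. Also $\frac1M\sum_{i\le M}\varepsilon_i\to1-2p$. So, uniformly in $j$,
$$\frac Mk\,\tilde y_j\,\hat y(x_j)=\chi+\omega_B\,\varepsilon_j\mathbf 1\{j\le M\}+o(1).$$
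This is positive for the query and for the clean examples. For the flipped examples it has the sign of $\chi-\omega_B$. ∎

## E Proof of Theorem 4

Let $m=\min(B-1,\lceil B_*\rceil)$ and $K=B_*/m\asymp\max(1,B_*/B)$. Lemma 7 applies with $\delta\le d^{-c}$. The estimates in E.1 and E.2 hold simultaneously for $\mathcal I=[B]$ and for all $\mathcal I=[B]\setminus\{\tau\}$, with $u,v,V$ as in Lemma 8.

### E.1 The multipliers

Put $x=\|v\|_{(m)}/\sqrt m$. Let $S\subset\mathcal I$ index the $m$ largest values of $|(Ev)_\tau|$, and let $e$ be the restriction of $Ev$ to $S$. Lemma 7 gives $\|e\|_2^2=e^\top Ev\le2\delta x\sqrt m\,\|e\|_2$. Thus
$$\|e\|_2\le2\delta x\sqrt m,\qquad\|e\|_1\le2\delta xm,\qquad|(Ev)_\tau|\le2\delta x\quad(\tau\in\mathcal I\setminus S).$$
Summing $v_\tau\ge u-CL-|e_\tau|$ over $S$, and using $\|v\|_1\le2Km$, gives $u\le2K+CL+2\delta x$. By (2),
$$\|v\|_2^2=\sum_\tau v_\tau(u-\xi_\tau)-v^\top Ev\le2Km(2K+CL+2\delta x)+\delta x^2m .$$
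Since $x^2\le2\|v\|_2^2/m+8K^2$, we conclude that $x\le CKL$.

Next we replace the $\xi_\tau$ by exact Gaussians. We have
$$\sigma\xi_\tau=\langle\mu_\tau,\zeta_\tau\rangle+\langle a_\tau,z_\tau\rangle=\frac R{\sqrt N}g'_\tau+\|a_\tau\|\,g''_\tau$$
with independent standard normals $g'_\tau,g''_\tau$. Define $g_\tau$ by the same formula, with $\sqrt{R^2+d/N}$ in place of $\|a_\tau\|$. The $g_\tau$ are i.i.d. standard normals. By Lemma 6, $\max_\tau|\xi_\tau-g_\tau|\le CL^2/\sqrt d$ w.h.p.

Let $f(t)$ be the vector $((t-g_\tau)_+)_{\tau\in\mathcal I}$, and let $\Delta=Kd^{-c}$ for a small enough $c$. Then (2) gives, with the first inequalities holding entrywise,
$$f(u-\Delta)-|e|\le v\le f(u+\Delta)+|e|,\qquad\|e\|_1\le B_*d^{-c},\qquad\|e\|_2\le\Delta\sqrt m.\tag{8}$$

### E.2 The threshold and the norm of $V$

Let $\psi(t)=1+t$ for $t\ge0$, and $\psi(t)=1/(1-t)$ for $t<0$. Recall that $\Phi_j'=j\Phi_{j-1}$ for $j\geq1$. Also $\Phi_j(t)\sim t^j$ as $t\to\infty$, and $\Phi_j(t)\sim j!\,\varphi(t)/|t|^{j+1}$ as $t\to-\infty$. So, uniformly in $t$ and for $0\le j\le4$,
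$$\Phi_j\asymp\Phi\,\psi^j,\qquad0\le(\log\Phi_j)'\le C/\psi,\qquad(\log\Phi_1)'\ge c/\psi .$$
Let $\psi_*=\psi(u_*)$. If $u_*\ge0$, then $\psi_*\asymp B_*/B\asymp K$. If $u_*<0$, then $K\asymp1$ and $|u_*|\le C\sqrt L$. In both cases
$$cK/\sqrt L\le\psi_*\le CK,\qquad B\,\Phi_j(u_*)\asymp B_*\psi_*^{j-1}\ge cm\psi_*^j,\qquad\Delta=o(\psi_*/L).$$

Put $t_i=u_*+i\psi_*/L$ for $|i|\le3$. Since $\psi$ is 1-Lipschitz, $\Phi_j(t_i)=(1+o(1))\Phi_j(u_*)$, and
$$B\,\Phi_1(t_1)\ge(1+c/L)B_*,\qquad B\,\Phi_1(t_{-1})\le(1-c/L)B_*.\tag{9}$$
For $j\le2$, the sum $\sum_{\tau\le B}(t_i-g_\tau)_+^j$ has relative variance at most $C/m$. (For $j=0$ it counts the $g_\tau$ below $t_i$.) W.h.p. each summand is at most $d^{o(1)}\psi_*^j$, so deleting one is negligible. By Chebyshev's inequality, w.h.p. for all our sets $\mathcal I$,
$$\sum_{\tau\in\mathcal I}(t_i-g_\tau)_+^j=\big(1+O(d^{-1/4})\big)B\,\Phi_j(t_i).\tag{10}$$

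If $u-\Delta\ge t_1$ or $u+\Delta\le t_{-1}$, then (8)–(10) contradict the value of $\|v\|_1$ in (2). Hence
$$t_{-1}-\Delta<u<t_1+\Delta.\tag{11}$$
In particular $u\pm\Delta\in[t_{-2},t_2]$, so (8) and (10) give $\|v\|_2^2=(1+o(1))B\,\Phi_2(u_*)$. Moreover $|v^\top Ev|\le\delta x^2m=o(m\psi_*^2)$. Therefore
$$\frac{\|V\|_F^2}d=\frac{\sigma^2}{Dd}\,v^\top Gv=(1+o(1))\frac{\sigma}{R^2B_*}\,B\,\Phi_2(u_*).$$
Since $B_*=B\,\Phi_1(u_*)$, this proves part 2.

### E.3 The support tasks

Let $W^{(\tau)}$ be the solution without task $\tau$, and let $V^{(\tau)}$ be its normalized traceless part (zero if undefined). It is independent of $Y_\tau$. By Lemma 5 and E.1, w.h.p. for all $\tau$,
$$\frac{|\langle V^{(\tau)},Y_\tau\rangle|}\sigma\le\frac{CLs\|V^{(\tau)}\|_F}\sigma\le CL^2K\frac{\sqrt m}d\le\Delta .$$
By (3) and (11), $\langle W^{(\tau)},X_\tau\rangle$ exceeds $1$ if $g_\tau\ge t_2$, and is below $1$ if $g_\tau<t_{-2}$.

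In the first case $W_{\rm MM}=W^{(\tau)}$, so $\tau$ is not a support task. In the second case it is one, because deleting slack constraints does not change the solution. The set $\mathcal S$ of support tasks thus satisfies
$$\{\tau:g_\tau<t_{-2}\}\subset\mathcal S\subset\{\tau:\xi_\tau<t_2+\Delta\}\subset\{\tau:g_\tau<t_3\}.$$
By (10), all four sets have size $(1+o(1))B\,\Phi(u_*)$. The third consists of the tasks with the smallest $\langle a_\tau,b_\tau\rangle$, and training on any superset of $\mathcal S$ returns $W_{\rm MM}$. This proves part 1.

### E.4 The test error

Fix a traceless $V$ with $\vartheta=\|V\|_F^2/d\to0$. This applies to $W_{\rm MM}$, since part 2 gives $\vartheta\le C(d/B+1/R)$, which tends to zero if $B/d\to\infty$. We treat that case first, and comment on $B\asymp d$ at the end.

Put $e_1=\hat\mu/\|\hat\mu\|$ and $\hat\kappa=\langle\mu,e_1\rangle$. Decompose the signed query as
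$$\tilde y_{M+1}x_{M+1}=(\hat\kappa+g)e_1+\varrho\,e_2,$$
where $\varrho\ge0$ and $e_2\perp e_1$ is a unit vector. Then $g\sim\mathsf N(0,1)$ is independent of $(\hat\kappa,\varrho)$. By rotation invariance, $(e_1,e_2)$ is a uniform orthonormal pair independent of $(\hat\kappa,g,\varrho)$. The hypothesis implies $\tilde R^2=O(\sqrt d)$ and $M\tilde R^2\to\infty$. So $\hat\kappa\to\kappa$ in probability and $\varrho^2/d\to1$ in $L^2$.

Let $q=e_1^\top Ve_1$ and $q'=e_1^\top Ve_2$. The margin has the sign of $(\hat\kappa+g)(1+q)+\varrho q'$. By (1) and the fourth moments of the sphere, $\mathbb Eq^4$ and $\mathbb Eq'^4$ are $O(\vartheta^2/d^2)$, and
$$\mathbb Eq'^2=\frac{\vartheta-\mathbb Eq^2}{d-1}=(1+o(1))\frac\vartheta d .$$
Set $T=\mathbf 1\{|q|\le\frac12\}\,q'/(1+q)$. Replacing $e_2$ by $-e_2$ shows that $T$ is symmetric. Since $|T^2-q'^2|\le C|q|q'^2$, we have $\mathbb ET^2=(1+o(1))\vartheta/d$. Also $\mathbb ET^4=O(\vartheta^2/d^2)$ and $\mathbb P(|q|>\frac12)=O(\vartheta/d)$. Integrating over $g$ and applying Taylor's theorem,
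$$\operatorname{err}(I+V)=\mathbb E\,\Phi(-\hat\kappa-\varrho T)+O(\vartheta/d)=\mathbb E\,\Phi(-\hat\kappa)+\tfrac12\mathbb E[\hat\kappa\varphi(\hat\kappa)\varrho^2]\,\mathbb ET^2+O(\vartheta^2+\vartheta/d).$$
The first term is $\operatorname{err}(I)$, and the second is $(\frac12\kappa\varphi(\kappa)+o(1))\vartheta$. This proves part 3 when $B/d\to\infty$.

When $B\asymp d$, the quantity $\vartheta$ is of constant order, and the same calculation gives the formula only up to the remainder $O(\vartheta^2)$. **Part 3 is therefore asserted only for $B/d\to\infty$.** Parts 1 and 2 hold over the whole stated range. ∎
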